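# Asynchronously Parallel Boltzmann Machines: Exact Equilibrium under Bounded Delays

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an asynchronously parallel Boltzmann machine the units act on outdated information, which in general destroys the Boltzmann distribution. It is shown that this error can be removed completely, without a clock, locks, additional memory or shared random numbers. The network is assumed to be connected, of bounded degree and sufficiently large. Each trial reads a snapshot of the configuration and takes effect after a time lying between fixed positive bounds. Each unit works at a bounded rate. The timing is otherwise arbitrary and unknown, but independent of the states. A unit applies the usual response function if a fixed Boolean function of nearby states permits it, and does nothing otherwise. For all connection strengths and all temperatures, the Boltzmann distribution is then preserved exactly. If all units keep working, the relaxation time improves on that of the sequential machine by a factor proportional to the number of units. The constant of proportionality is very small and depends on the degree, the delay bound, the temperature and a bound on the strengths. No memoryless rule achieves this for unbounded delays or, once delays may vary by a factor two, on fully connected networks.

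*Keywords:* Boltzmann machines, asynchronous parallelism, Gibbs sampling, simulated annealing.

## 1 Introduction

A Boltzmann machine [Ackley, Hinton & Sejnowski, 1985; Aarts & Korst, 1989] is a network of two-state units that respond stochastically to their neighbours. When the units act one at a time, the network settles into the Boltzmann distribution, which at low temperature concentrates on the configurations of maximal consensus. The attraction of the model is that all units could work at once, but the guarantee is lost when they do.

Zwietering & Aarts [1989] studied this conflict for synchronous machines, in which a generation mechanism selects the units that act together. They proved that the Boltzmann distribution survives if adjacent units are never selected simultaneously. For other mechanisms they conjectured that a different function is maximized, and derived from this a problem-dependent limit on the usable parallelism. They also described an asynchronous mode, in which there is no global clock and a unit may decide on the basis of states that have since changed. They pointed out its advantage for hardware and left it untreated. Delay remains a concern in present-day devices [Onizawa & Hanyu, 2026].

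Other work follows two lines. The first accepts an error and studies it. Partially parallel annealing can miss the optimal configurations [Ferrari, Frigessi & Schonmann, 1993]. A synchronous rule that changes $o(\sqrt n)$ of the $n$ units per step is asymptotically accurate at high temperature [Dai Pra, Scoppola & Scoppola, 2012] and for the Ising model at low temperature [Procacci, Scoppola & Scoppola, 2016]. For asynchronous sampling there are bias bounds under Dobrushin's high-temperature condition [De Sa, Olukotun & Ré, 2016; Daskalakis, Dikkala & Jayanti, 2018].

The second line obtains exactness by letting the units exchange more than their states. Examples are local time stamps [Lubachevsky, 1987], tokens on the connections [Barbosa & Gafni, 1989], update times and proposals [Feng, Hayes & Yin, 2021], and, in the synchronous case, auxiliary Gaussian fields [Kabashima, 2026].

This paper shows that on large connected networks of bounded degree the states alone suffice. We assume that trials read snapshots, that their delays and rates are bounded, and that their timing does not depend on the states. A single rule, determined by the connection pattern and the delay bound, is then exact for every timing, all strengths and all temperatures. If all units keep working, it gives a speed-up linear in $n$, with a very small constant that depends on the degree, the delay bound and the strengths relative to the temperature.

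The idea is to let some of the machine's own units direct the others, while they continue to be sampled themselves. Several ingredients have precedents. Constraints that ignore a unit's own state are familiar from kinetically constrained spin models [Fredrickson & Andersen, 1984]. The use of memory that is already occupied is in the spirit of catalytic computation [Buhrman et al., 2014]. The cyclic rule (4) below has the pattern of the three-party process without causal order in [Baumeler & Wolf, 2016], which is also that of Berry's "Gustave" function. Our timing assumptions are a variant of the partial asynchronism of Bertsekas & Tsitsiklis [1989].

Section 2 fixes the notation. Section 3 defines the asynchronous model and the rule. The main theorem is stated and proved in Section 4. Section 5 treats synchronous machines, impossibility results and applications. Section 6 discusses what remains open.

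## 2 Boltzmann Machines: Preliminaries

Let $U$ be a set of $n$ units, forming the vertices of a simple graph, the *connection graph*. Adjacency and distance refer to this graph. A configuration is an element $k$ of $\mathcal R=\{0,1\}^U$, and $k^u$ denotes $k$ with the state of $u$ changed. Each edge has a real strength $s_{uv}=s_{vu}$ and each unit has a bias $s_{uu}$.

**Definition 1** The *consensus* of $k$, and the *Boltzmann distribution* at inverse temperature $\tau>0$, are
$$C_k=\sum_u s_{uu}k(u)+\sum_{\text{edges }\{u,v\}}s_{uv}k(u)k(v),\qquad q_k=\frac{\exp(\tau C_k)}{\sum_l\exp(\tau C_l)}.$$

Under $q$, the probability that $u$ is on, given the other states, equals
$$\theta_k(u)=\frac1{1+\exp(-\tau h_k(u))},\qquad h_k(u)=s_{uu}+\sum_{v\text{ adjacent to }u}s_{uv}k(v).\tag{1}$$
In the *standard response*, unit $u$ changes its state with probability $A_k(u)=|k(u)-\theta_k(u)|$. Equivalently, it draws a new state which is 1 with probability $\theta_k(u)$. We write $H_u$ for the transition matrix of this operation, and $D_u=H_u-I$. All the probabilities $\theta_k(u)$ lie in $[p,1-p]$, where
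$$p=\frac1{1+e^K},\qquad K=\tau\max_u\sum_v|s_{uv}|.$$

**Definition 2** The number $\lambda>0$ is the largest constant such that all $f:\mathcal R\to\mathbb R$ satisfy
$$\lambda\operatorname{Var}_q f\le\frac12\sum_u\sum_{k,l}q_kH_u(k,l)\,(f(k)-f(l))^2.\tag{2}$$

The sequential machine, which updates one uniformly chosen unit per time step, has spectral gap $\lambda/n$ and hence relaxation time $n/\lambda$. Taking $f(k)=k(u)$ shows that $\lambda\le1$.

**Property 1** (Efron–Stein inequality [Steele, 1986]) Let $Z$ be a square-integrable function of finitely many independent variables. Let $Z^j$ be its value when the $j$th variable is replaced by an independent copy. Then $\operatorname{Var}Z\le\frac12\sum_j\mathbb E(Z-Z^j)^2$.

## 3 Asynchronously Parallel Boltzmann Machines

A parallel machine is specified by a schedule, which says when the units act, and a response function, which says what they do.

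### The Schedule

**Definition 3** A *trial* $j$ consists of a unit $u_j$, a reading time $r_j\ge0$ and a writing time $w_j$. For an integer $d\ge1$, a *$d$-schedule* is a set of trials such that

- $1\le w_j-r_j\le d$ for every trial, and
- the writing times of different trials of the same unit are at least 1 apart.

The schedule is *busy* if every unit has a reading time in every interval $[t,t+d]$, $t\ge0$.

Trials may overlap in any way. If every unit starts a new trial as soon as its last one has ended, and trials take between 1 and $d$ time units, we obtain a busy $d$-schedule. Synchronous operation corresponds to 1-schedules with integer times.

**Definition 4** A *response function* $a$ gives a number $a_u(k)\in[0,1]$ for each unit and configuration. Together with a schedule it defines a process $X_t$, the configuration after all writes at times $\le t$, with $X_t=X_0$ for $t<0$. At time $w_j$, unit $u_j$ changes its state with probability $a_{u_j}(k)$, using a fresh private random number. Here $k$ consists of the present state of $u_j$ and the states of the other units in the *snapshot* $X_{r_j}$.

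**Definition 5** A response function is *$d$-exact* if, for every $d$-schedule, $X_0\sim q$ implies $X_t\sim q$ for all $t$. It is *irreducible* if the moves $k\to k^u$ with $a_u(k)>0$ lead from every configuration to every other.

Random schedules that are independent of $X_0$ and of the random numbers are covered by conditioning on the schedule.

### The Response Function

Fix integers $\Delta\ge2$ and $d\ge1$. Let $m$ be the least positive integer with $2^m\ge(\Delta+3)(6md+2)$, and put
$$M=2^m,\quad L=6md+2,\quad n_0=3(m+M)(1+\Delta^2),\quad R=(1+\Delta+\Delta^3)\,n_0.\tag{3}$$
Thus $M\ge(\Delta+3)L$ and $M=O(\Delta d\log(\Delta d))$. Until the end of Section 4, the connection graph is connected, has degree at most $\Delta$, and has $n\ge n_0$ units.

**Lemma 1** There is a partition of $U$ into connected *cells* of at most $R$ units, and a choice of $3(m+M)$ units in each cell, such that any two chosen units are at distance at least 3.

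**Proof**
Take a maximal set $Z$ of units at mutual distances at least 3. Every unit is within distance 2 of $Z$. A breadth-first forest grown from $Z$ therefore divides $U$ into connected patches of at most $1+\Delta^2$ units, each containing one element of $Z$. There are at least $N_0=3(m+M)$ patches. They form a connected graph of degree at most $\Delta'=\Delta+\Delta^3$.

Root a spanning tree of this graph. As long as $N_0$ patches remain, remove a smallest set that consists of a patch with all its remaining descendants and has at least $N_0$ members. Such a set has at most $\Delta'N_0$ members. Add any final remainder to the last set removed. The resulting sets are connected and contain between $N_0$ and $(\Delta'+1)N_0$ patches. Choose $N_0$ elements of $Z$ in each. ∎

**Definition 6** The chosen units of a cell are divided into three *dials*, numbered modulo 3. A dial has $m$ *address units* and $M$ *register units*, the latter labelled by the words of $\{0,1\}^m$. A register unit is *addressed* if the states of the address units of its dial spell its label. The *position* $\sigma_i$ of dial $i$ is the number of its register units that are on. Dial $i$ is *halted* if the other two dials of its cell satisfy
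$$\sigma_{i+1}\ge M-L\quad\text{and}\quad\sigma_{i+2}\le L.\tag{4}$$
Units that belong to no dial are called *ordinary*.

All neighbours of a dial unit are ordinary. An ordinary unit $u$ is adjacent to at most one dial unit. Let $i(u)$ be the number of that unit's dial, or 0 if there is none. Fix also a proper colouring $\chi:U\to\{0,\dots,\Delta\}$.

**Definition 7** The *permission* $\pi_u(k)$ equals 1 in the following cases, and 0 otherwise.

- An address unit is permitted if its dial is not halted.
- A register unit is permitted if its dial is not halted and it is addressed.
- An ordinary unit $u$ is permitted if every cell that contains $u$ or a neighbour of $u$ satisfies
$$\sigma_{i(u)}=\chi(u)L,\qquad\sigma_{i(u)+1}=M,\qquad\sigma_{i(u)+2}=0.\tag{5}$$

The *guarded response function* is $a_u(k)=\pi_u(k)A_k(u)$.

The permissions do not involve the strengths or $\tau$. Each reads at most $3M(\Delta+1)$ states, all within distance $R$. We shall use the following facts repeatedly.

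- No permission reads an ordinary unit, and $\pi_u$ does not read $u$.
- The permission of a dial unit reads only its own cell, and no register unit of its own dial.
- An address unit is read only to decide whether a register unit of the same dial is addressed.

Given a $d$-schedule, a *path* is a function $t\mapsto X_t$ in which units change only at their writing times. Call it *regular* if a register unit changes in trial $j$ only when it is addressed in $X_{r_j}$. Along a regular path the dials move slowly.

**Lemma 2** Consider a regular path and times with $|t-t'|\le5d$. Then

(i) the positions of a dial in $X_t$ and $X_{t'}$ differ by less than $L$;

(ii) if a dial is halted in $X_t$, no other dial of its cell is halted in $X_{t'}$;

(iii) if $u$ and $v$ are adjacent, then $\pi_u(X_t)\pi_v(X_{t'})=0$.

**Proof**
(i) Let $t\le t'$. A register unit that changes during $(t,t']$ is addressed at some time in $(t-d,t']$. In that interval each of the $m$ address units writes at most $6d$ times. Hence at most $6md+1<L$ different words occur.

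(ii) Two different dials can be written as $i$ and $i+1$. Halting the first requires $\sigma_{i+2}\le L$, and halting the second requires $\sigma_{i+2}\ge M-L$. Since $M\ge3L$, this contradicts (i).

(iii) At least one of the units, say $u$, is ordinary. Suppose $\pi_u(X_t)=1$. If $v$ is a dial unit, then (5) and (i) show that its dial is halted in $X_{t'}$. If $v$ is ordinary, both permissions prescribe the positions in the cell of $u$. When $i(u)=i(v)$, the prescribed values of $\sigma_{i(u)}$ differ by at least $L$. When $i(u)\ne i(v)$, some dial is required to be at 0 by one unit and at $M$ by the other. In both cases (i) gives $\pi_v(X_{t'})=0$. ∎

Call a set $S\subseteq U$ *closed* if it contains all dial units of every cell that is read by the permission of a unit in $S$.

**Lemma 3** If $S$ is closed, any two configurations that agree outside $S$ are joined by at most $2^{|S|}$ successive permitted changes of single units of $S$.

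**Proof**
Permitted changes can be undone, because $\pi_u$ does not read $u$. A dial that is not halted remains so while its own units change. It can then be brought into any state: address and set the register units one by one, and finally set the address units.

In each cell at most one dial is halted. Bring a dial that is not halted into a fixed reference state with position $M/2$. By (4) neither of the other two is now halted, so they too can be brought into the reference state. Consequently all joint states of the three dials communicate.

To change an ordinary unit of $S$, establish (5), make the change, and restore the dials. So the two configurations are joined. A shortest joining sequence repeats no configuration, which gives the bound. ∎

## 4 Main Result

We write $\mathbb E_k$ for the expectation when $X_0=k$.

**Theorem 1** Let the connection graph be connected, of degree at most $\Delta$, and with at least $n_0$ units, where $n_0$ is given by (3). For all strengths and all $\tau>0$, the guarded response function has the following properties.

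(i) It is irreducible and $d$-exact. If $X_0\sim q$, every trial of every $d$-schedule is permitted with probability at least $p^{3M(\Delta+1)}$.

(ii) There are constants $T=T(\Delta,d)$ and $c=c(\Delta,d,K)>0$, independent of $n$, such that for every busy $d$-schedule, every $f:\mathcal R\to\mathbb R$ and every $t\ge0$,
$$\sum_kq_k\big(\mathbb E_kf(X_t)-\mathbb E_qf\big)^2\le(1+c\lambda)^{-\lfloor t/T\rfloor}\operatorname{Var}_qf.\tag{6}$$

By (6), under a busy schedule the machine converges to $q$ from every initial configuration. Its relaxation time is $O(1/\lambda)$, against $n/\lambda$ for the sequential machine.

Lemma 2(iii) already shows that adjacent units never interfere with each other. This does not yet give exactness. Which units act depends on outdated states of the machine, and a selection that depends on the state normally biases the distribution. The substance of part (i) is that this bias cancels.

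### 4.1 Exactness

Let $X_0\sim q$ and consider a finite $d$-schedule. Number its trials $1,\dots,N$ by writing time, breaking ties arbitrarily. A path is then a sequence $k_0,\dots,k_N$ in which $k_j$ differs from $k_{j-1}$ at most at $u_j$. Put $\pi_j=\pi_{u_j}(X_{r_j})$, which is a function of $k_0,\dots,k_{j-1}$.

Suppose that $k_0,\dots,k_{j-1}$ has positive probability and $\pi_j=1$. Continued without further changes, this path is regular. If a neighbour of $u_j$ had changed in a trial $i<j$ with $w_i>r_j$, we would have $\pi_i=1$ and $|r_i-r_j|\le d$, contrary to Lemma 2(iii). So the snapshot shows the current states of the neighbours of $u_j$. By induction, the probability of a path is
$$q_{k_0}\prod_{j=1}^N\big(I+\pi_jD_{u_j}\big)(k_{j-1},k_j).$$

For a set $J$ of trials, a *$J$-path* is a path with $k_j=k_{j-1}$ for all $j\notin J$. For a function $\Psi$ of the path, let
$$\langle\Psi\rangle_J=\sum_{J\text{-paths}}\Psi\cdot q_{k_0}\prod_{j\in J}D_{u_j}(k_{j-1},k_j).$$
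Expanding the product gives, for every function $F$ of the path,
$$\mathbb EF=\sum_J\Big\langle F\prod_{j\in J}\pi_j\Big\rangle_J.\tag{7}$$

A $J$-path is determined by $k_0$ and the values written by the trials of $J$. We say that $\Psi$ *ignores the initial state of $z$* if it is unchanged when $k_0(z)$ is switched and all the other data are kept.

**Lemma 4** Let $j^*\in J$ be a trial of the unit $z$, and suppose that no earlier trial in $J$ belongs to $z$ or to a neighbour of $z$. If $\Psi$ ignores the initial state of $z$, then $\langle\Psi\rangle_J=0$.

**Proof**
Fix all data except $x=k_0(z)$. Let $y$ be the value written by $j^*$, and let $\rho$ be the conditional distribution under $q$ of the state of $z$, given the rest of $k_0$. Then $q_{k_0}$ is proportional to $\rho(x)$. The neighbours of $z$ have not changed before $j^*$, so the factor of $j^*$ equals $\rho(y)-\mathbf 1_{x=y}$. The earlier factors do not involve $z$, and the later ones do not involve its initial state. The claim follows from
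$$\sum_x\rho(x)\big(\rho(y)-\mathbf 1_{x=y}\big)=0.\qquad∎$$

The next lemma is the central step. It says that in equilibrium old trials leave no trace.

**Lemma 5** Let $X_0\sim q$, consider a finite $d$-schedule, and let $t^*$ be a time. Deleting all trials with $w_j\le t^*-4d$ does not change the distribution of $(X_t)_{t\ge t^*}$.

**Proof**
Let $F$ be a function of $(X_t)_{t\ge t^*}$. The terms of (7) in which $J$ contains no deleted trial form the expansion for the reduced schedule. It suffices to show that all other terms vanish. So let $t_0\le t^*-4d$ be the first writing time in $J$, and put
$$J_\ell=\{j\in J: w_j\le t_0+\ell d\}.$$
The reading times of $J_4$ lie in $[t_0-d,\,t_0+4d]$, so Lemma 2 applies to any two of them. Moreover, $F$ ignores the initial state of every unit that has a trial in $J_4$.

Write $\pi_j=e_jb_j$. For a register unit, $e_j$ indicates that it is addressed in $X_{r_j}$, and $b_j$ that its dial is not halted there. For other units, $e_j=1$ and $b_j=\pi_j$. Put $E=\prod_{j\in J}e_j$. Every $J$-path with $E=1$ is regular.

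*Case 1: $J_4$ contains a trial of an ordinary unit.* Let $j^*$ be the first such trial, and $z$ its unit. If an earlier trial of $J$ belongs to a neighbour of $z$, then $\prod_{j\in J}\pi_j=0$ on all $J$-paths, by Lemma 2(iii). Otherwise Lemma 4 applies, because no permission reads $z$. In both situations the term is zero.

*Case 2: all trials in $J_4$ belong to dial units.* Consider the cell of the first trial of $J$. Let $\Phi_i$ be the product of the $b_j$ over the trials $j\in J_2$ of dial $i$ of this cell. Let $\Xi$ be the product of all remaining $b_j$, $j\in J$. On a regular path at most one $\Phi_i$ is zero, by Lemma 2(ii), so that
$$\Phi_0\Phi_1\Phi_2=1-\sum_i(1-\Phi_i).$$
Obtain $\Xi_i$ from $\Xi$ by removing the factors of the trials in $J_4$ that belong to the two dials of this cell other than $i$. On a regular path with $\Phi_i=0$ these factors equal 1, again by Lemma 2(ii). Hence on all $J$-paths
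$$F\prod_{j\in J}\pi_j=FE\,\Xi-\sum_{i=0}^2FE\,(1-\Phi_i)\,\Xi_i.\tag{8}$$
We apply Lemma 4 to each of the four terms, with a choice of $j^*$ that depends on the term.

For a dial of this cell that has a trial in $J_2$, define its *pivot* $j^*$ as follows. Let $t_1$ be the dial's first writing time in $J$.

- If $J$ contains a trial of one of its register units with writing time at most $t_1+d$, take the first such trial.
- Otherwise take the dial's first trial in $J$, which belongs to an address unit.

Let $z$ be the unit of the pivot. Then $w_{j^*}\le t_1+d\le t_0+3d$, and $j^*$ is the first trial of $z$ in $J$. The neighbours of $z$ are ordinary, so they have no earlier trial in $J$. The initial state of $z$ appears only in the snapshots of trials $j$ with $r_j<w_{j^*}$, and these satisfy
$$w_j<w_{j^*}+d.\tag{9}$$

If $z$ is an address unit, it enters only the factors $e_j$ of the register units of its dial. By the choice of the pivot, none of their trials in $J$ satisfies (9). So every term of (8) ignores the initial state of $z$.

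If $z$ is a register unit, it enters only factors $b_j$. The trials of $J$ that satisfy (9) lie in $J_4$, and so belong to dial units. Among these, only the trials of the other two dials of the same cell read $z$.

For the term $FE\,\Xi$, use the pivot of the dial that contains the first trial of $J$. Here $t_1=t_0$, so the trials satisfying (9) lie in $J_2$. Those of our cell do not occur in $\Xi$. Thus the term ignores the initial state of $z$.

The term $FE(1-\Phi_i)\Xi_i$ is identically zero unless dial $i$ has a trial in $J_2$. If it has one, use its pivot. The trials in $J_4$ of the other two dials occur neither in $\Phi_i$ nor in $\Xi_i$. So this term also ignores the initial state of $z$.

By Lemma 4, each of the four terms contributes zero. ∎

**Proof of Theorem 1(i)**
Irreducibility is Lemma 3 with $S=U$. Given $t$, discard the trials with $w_j>t$. This does not affect $X_t$, and afterwards $X_t=X_{t+4d}$. By Lemma 5 with $t^*=t+4d$, all remaining trials can be deleted without changing the distribution of $X_{t+4d}$. Hence $X_t\sim q$.

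In particular, every snapshot has distribution $q$. A permission can be secured by prescribing at most $3M(\Delta+1)$ states. By (1), each prescribed state has conditional probability at least $p$ given the previous ones. ∎

### 4.2 Rate of Convergence

The process $X_t$ is not Markovian, so we work with its recent history. Lemma 5 allows us to transfer (2) to the distribution of this history. We then bound the effect of a local change of the history by the variance generated by a bounded number of later trials. This last step resembles the proof of the detectability lemma by Anshu, Arad & Vidick [2016].

**Proof of Theorem 1(ii)**
In this proof, "bounded" means bounded by a function of $\Delta$ and $d$. Fix $f$ and a final time $\bar t$, and let $X_0\sim q$.

The evolution after time $t$ depends on the past only through the *window* $Y_t=(X_s)_{t-d\le s\le t}$. For $0\le t\le\bar t$ put
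$$g_t(Y_t)=\mathbb E[f(X_{\bar t})\mid Y_t],\qquad V(t)=\operatorname{Var}g_t(Y_t).$$
By part (i), $V(0)$ is the left-hand side of (6) at time $\bar t$, and $V(\bar t)=\operatorname{Var}_qf$. Let $\xi_j$ be the increment of the martingale $\mathbb E[f(X_{\bar t})\mid k_0,\dots,k_j]$ at trial $j$. For $t\le t'\le\bar t$ we have
$$V(t')-V(t)=\sum_{t<w_j\le t'}\mathbb E\xi_j^2.\tag{10}$$
Thus $V$ is non-decreasing, and it suffices to prove $V(t+T)\ge(1+c\lambda)V(t)$ whenever $t+T\le\bar t$.

*Step 1: local changes of the window.* By Lemma 5, a window $Y$ with the distribution of $Y_t$ can be generated as follows. Draw $k\sim q$, and run only the trials with $t-5d<w_j\le t$, using independent uniform random numbers $\omega_j$. Each unit has at most $5d$ such trials.

Form modified windows $Y'$ either by redrawing one state $k(u)$ according to $H_u$, or by redrawing one number $\omega_j$. Call $u$, respectively $u_j$, the *centre* of the modification. Each $Y'$ has the distribution of $Y$, and each unit is the centre of at most $5d+1$ modifications.

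A trial reads only units within distance $R$. Since a trial lasts at least one time unit, a chain of the trials just selected, each seeing the result of the previous one, has at most $5d$ members. Therefore $Y$ and $Y'$ differ only on the ball of radius $5dR$ around the centre.

Decompose
$$V(t)=\operatorname{Var}\mathbb E[g_t(Y)\mid k]+\mathbb E\operatorname{Var}(g_t(Y)\mid k).$$
Apply (2) and Jensen's inequality to the first term, and Property 1 to the second. Since $\lambda\le1$, we obtain
$$\lambda V(t)\le\frac12\sum_{\text{modifications}}\mathbb E\big(g_t(Y)-g_t(Y')\big)^2.\tag{11}$$

*Step 2: erasing a local change.* Fix a centre $u$. Let $S$ consist of the ball of radius $5dR$ around $u$ and the dial units of all cells that meet the ball of radius $5dR+1$. This set is closed, and its size is at most a bounded number $\nu$. Put $T=(2^{\nu+1}+1)d$. Let $S^+$ be the set of units within distance $R$ of $S$. Let $\mathcal T_u$ be the set of trials of units of $S^+$ with $t<w_j\le t+T$. Its size is at most a bounded number $N_1$.

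Given a window at time $t$, define a *steered* continuation by prescribing the outcomes of the trials in $\mathcal T_u$. By Lemma 3, choose a sequence of at most $2^\nu$ permitted changes that brings all units of $S$ to state 0. Carry out each change in the first trial of the unit concerned whose reading time is not before the previous change, or not before $t$ for the first change. Every other trial in $\mathcal T_u$ leaves its unit unchanged. Trials outside $\mathcal T_u$ run normally.

Since $S$ is closed, each prescribed change is permitted in its snapshot. Every prescribed outcome therefore has conditional probability at least $p$ in the true process. So the steered distribution has density at most $p^{-N_1}$ with respect to the true one. Since the schedule is busy, each change takes at most $2d$ time units. Hence all of $S$ is in state 0 throughout $[t+T-d,\,t+T]$.

Steer from $Y$ and from $Y'$, with the same random numbers outside $\mathcal T_u$. The two windows agree outside $S$. The units of $S^+\setminus S$ stay fixed, and the units outside $S^+$ do not read $S$. The two processes thus agree outside $S$ at all times, and their windows at time $t+T$ coincide. Writing $\mathbb E^*$ for the steered expectation, we get
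$$\mathbb E^*[g_{t+T}(Y_{t+T})\mid Y]=\mathbb E^*[g_{t+T}(Y_{t+T})\mid Y'].$$

For $j\notin\mathcal T_u$, the increment $\xi_j$ keeps conditional mean zero under steering. Therefore
$$\mathbb E^*[g_{t+T}(Y_{t+T})\mid Y]=g_t(Y)+\sum_{j\in\mathcal T_u}\mathbb E^*[\xi_j\mid Y],$$
and likewise for $Y'$. Subtract the two identities. Both windows have the distribution of $Y_t$, so the Cauchy–Schwarz inequality and the density bound give
$$\mathbb E\big(g_t(Y)-g_t(Y')\big)^2\le4N_1p^{-N_1}\sum_{j\in\mathcal T_u}\mathbb E\xi_j^2.\tag{12}$$

*Step 3: summation.* The set $S^+$ lies within bounded distance of $u$, so a trial belongs to $\mathcal T_u$ for at most a bounded number $N_2$ of centres $u$. Combining (10), (11) and (12) yields
$$\lambda V(t)\le2(5d+1)N_1N_2\,p^{-N_1}\big(V(t+T)-V(t)\big).$$
This is the required inequality, with $c=p^{N_1}/(2(5d+1)N_1N_2)$. ∎

*Remark.* The proofs use only that the conditional probabilities (1) depend on the neighbours alone and lie in $[p,1-p]$. Theorem 1 therefore holds for every strictly positive binary Markov random field on the same graphs, with $c$ depending on $p$.

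## 5 Implications

In the synchronous model of Zwietering & Aarts [1989], each step independently draws a set $U_s\subseteq U$ with probability $G(U_s)$, and the units of $U_s$ respond simultaneously. The only condition on this *generation mechanism* is that every unit is selected with positive probability.

**Corollary 1** Let the connection graph satisfy the assumptions of Theorem 1 with $d=1$, and use the guarded response function. For every generation mechanism, including full parallelism, the resulting Markov chain is irreducible and aperiodic, with stationary distribution $q$. As $\tau\to\infty$, this distribution converges to the uniform distribution on the configurations of maximal consensus.

**Proof**
One step is a random 1-schedule, so $q$ is stationary by Theorem 1(i). Any selected unit can keep its state with positive probability. Hence every configuration has a loop, and every permitted change of a single unit has positive probability. Lemma 3 gives irreducibility. The limit follows from Definition 1. ∎

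The guarded machine arranges by itself that adjacent units do not act together, and it needs to know a bound on the delays. The next theorem shows that every exact response function has both features.

**Theorem 2** Consider any Boltzmann machine with adjacent units $u,v$ such that $s_{uv}\ne0$, and let $\tau>0$.

(i) If the response function $a$ is 2-exact, then $a_u(k)\,a_v(l)=0$ whenever $k$ and $l$ agree outside $\{u,v\}$.

(ii) No irreducible response function is $d$-exact for all $d$.

**Proof**
(i) Exactness for a single trial gives $q_ka_u(k)=q_{k^u}a_u(k^u)$. Hence $a_u(k)=\gamma A_k(u)$, where $\gamma\ge0$ does not depend on $k(u)$. Similarly $a_v(k)=\gamma'A_k(v)$.

Condition on the states outside $\{u,v\}$, and let $x,y$ be the states of $u,v$. Write $\gamma(y),\gamma'(x)$ for the two factors, and $\theta(y),\theta'(x)$ for the probabilities (1). Since $D_u^2=-D_u$, two trials with the same snapshot act as one trial with $\gamma$ replaced by $2\gamma-\gamma^2$.

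Give each of $u$ and $v$ one or two trials, all reading at time 0 and writing at times 1 or 2. Given $x$ and $y$, the new states are independent, with means
$$x+\varphi(y)(\theta(y)-x)\qquad\text{and}\qquad y+\varphi'(x)(\theta'(x)-y),$$
where $\varphi\in\{\gamma,2\gamma-\gamma^2\}$ and $\varphi'\in\{\gamma',2\gamma'-\gamma'^2\}$. Their product must have expectation $\mathbb E[xy]$. Since $\mathbb E[\theta(y)-x\mid y]=0=\mathbb E[\theta'(x)-y\mid x]$, this gives
$$\mathbb E\big[\varphi(y)\varphi'(x)(\theta(y)-x)(\theta'(x)-y)\big]=0.\tag{13}$$
As $\gamma$ takes at most two values, the indicator of $\{\gamma\ne0\}$ is a linear combination of $\gamma$ and $\gamma^2$. The same holds for $\gamma'$. By bilinearity, (13) holds for these two indicators.

Suppose that neither indicator vanishes identically. If both are supported on one point, (13) has a single term, which is non-zero. Otherwise we may assume by symmetry that $\varphi'\equiv1$. But
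$$\mathbb E\big[(\theta(y)-x)(\theta'(x)-y)\mid y\big]=-\theta(y)(1-\theta(y))\big(\theta'(1)-\theta'(0)\big)$$
is non-zero and has the same sign for both values of $y$. Either way (13) fails. So $\gamma$ or $\gamma'$ vanishes identically.

(ii) Suppose that $a$ is irreducible and $d$-exact for all $d$, and let $X_0\sim q$. In each interval $[i-1,i]$, $i=1,\dots,t$, independently perform with probability $\frac12$ one trial of a uniformly chosen unit. This is an irreducible aperiodic chain with stationary distribution $q$. Hence $X_0$ and $X_t$ become independent as $t\to\infty$.

Append a trial of $u$ that reads at time 0 and writes at time $t+1$. Exactness gives $X_{t+1}\sim q$. In the limit, $q$ is therefore invariant under an operation that changes the state $x$ of $u$ with a probability $\bar a(x)$ that does not depend on the other units. Irreducibility gives $\bar a(0),\bar a(1)>0$. It follows that $\exp(\tau h_k(u))=\bar a(0)/\bar a(1)$ for all $k$, contradicting $s_{uv}\ne0$. ∎

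Part (i) has two consequences for irreducible response functions that are $d$-exact with $d\ge2$.

1. *Some sparsity is necessary.* On a complete graph with $n\ge2$ and non-zero strengths, if $u$ can move in $k$, then no other unit can move in $k$ or $k^u$. This contradicts irreducibility.
2. *Units must in general read beyond their neighbours.* Suppose that $s_{uv}\ne0$, that $u$ and $v$ have no common neighbour, and that each reads only itself and its neighbours. Configurations in which $u$, respectively $v$, can move may then be chosen to agree outside $\{u,v\}$. This contradicts (i).

### 5.1 Applications

Zwietering & Aarts [1989] considered the machines for the independent set and max cut problems. They reported poor convergence of the standard response when more than about two thirds of the units were selected per step. On graphs that satisfy the assumptions of Theorem 1, the guarded versions of both machines have the correct equilibrium for every selected fraction, and also when no clock is present.

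The entropy of $q$ is at most $n\ln2$, and $\ln\sum_l\exp(\tau C_l)\ge\tau C_{\rm opt}$, where $C_{\rm opt}$ is the maximal consensus. Hence
$$\mathbb E_qC\ge C_{\rm opt}-\frac{n\ln2}{\tau}.$$
Take the independent set machine, with biases 1 and strengths $-2$, at $\tau=(\ln2)/\varepsilon$. Then $K\le\tau(2\Delta+1)$ does not depend on $n$. Under every busy $d$-schedule, the guarded machine tends to an expected consensus within $\varepsilon n$ of the independence number. For fixed $\Delta$, $d$ and $\varepsilon$, its relaxation time is $O(1/n)$ times the sequential one. The same argument applies to max cut with bounded edge weights.

This is a comparison with the sequential machine, which may itself be slow. It is also asymptotic in $n$. For $\Delta=10$ and $d=1$, formula (3) already gives $n_0\approx3\cdot10^5$, and the constant $c/T$ is far too small to promise a gain at practical sizes.

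## 6 Conclusions

On a large connected network of bounded degree, a Boltzmann machine can coordinate its own asynchronous operation using only the states that it is sampling. Under every state-independent schedule with snapshot reads, bounded delays and bounded rates, the guarded response preserves the Boltzmann distribution exactly. Under busy schedules it converges, up to a factor independent of the size of the network, as fast as $n$ sequential trials per time unit. Theorem 2 shows that a delay bound, some sparsity, and reading beyond the neighbours cannot in general be dispensed with.

The results concern a modified response function, and they do not decide the conjecture of Zwietering and Aarts about the standard one. Two further questions are left open. Lemma 2 uses that the address units are read at a single instant, and we do not know whether exactness is possible when every state in a view may have its own age. We have also made no attempt to optimize the fraction of permitted trials, whose best possible dependence on the degree and the delay bound is unknown.
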